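# Minimax identification of constant coefficients from cluster data with arbitrary cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how far from constant a coefficient in a semivarying coefficient model must be before it can be identified as functional. The answer is an explicit formula, valid for every list of cluster sizes, every known Hölder smoothness and every dimension of the index. The clusters are independent and their members are conditionally i.i.d. The error laws are unknown, may differ between clusters, and have bounded fourth moments. The covariates are bounded, and their second moment matrix given the index is nonsingular and either known or constant. The rate is attained by a procedure in which larger clusters estimate the directions of their random effects and pass them on to smaller ones. As a consequence, two samples used together can detect polynomially smaller variation than either can alone.

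**Keywords** Cluster data · Minimax separation rate · Model selection · Unequal cluster sizes · Varying-coefficient models

## 1 Introduction

An analysis of cluster data by varying coefficient models begins with deciding which coefficients really vary. Sun, Li and Zhang (2012) met this question in a study of the first birth interval in Bangladesh, based on 296 communities of 16 to 58 women. Following Xia et al. (2004), they used cross-validation, with weights given by the estimated within-cluster covariance, and asked how powerful it is. Their theory concerns fixed coefficient functions and bounded cluster sizes. It leaves open how small a variation any method can find, and how this depends on the sizes and on the unknown within-cluster dependence.

We consider the model

$$y_{ij}=G_{ij}^{\rm T}\theta(U_{ij})+r_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,m, \tag{1}$$

where $U_{ij}\in[0,1]^d$ and the components of $\theta=(\theta_1,\dots,\theta_p)^{\rm T}$ are $s$-Hölder. The model of Sun et al. (2012) has this form. There $G_{ij}$ contains the cluster-level variables and their products with the individual-level variables $X_{ij}$, and $r_{ij}=X_{ij}^{\rm T}\mathbf e_i+\epsilon_{ij}$. We allow the random effect to be an arbitrary random function of the index, with a law that depends on $i$, provided the errors have bounded fourth moments.

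For $n$ independent observations, the classical squared separation rate is $n^{-4s/(4s+d)}$ (Ingster and Suslina 2003; see Fan et al. 2001 for varying coefficients). For longitudinal data, Cai and Yuan (2011) found the minimax rate of estimation. Zhang and Wang (2016) and Shimizu (2024) analysed smoothers under unequal sizes. The closest work on testing is that of Patilea and Saidi (2026), for bounded sizes, and of Mostafaiy and Dawood (2026), whose minimax rate combines a parametric term with the classical term at one effective sampling frequency.

We obtain the rate, up to logarithms, for all sizes and all $s>0$. We assume that $s$ is known, that the covariates are bounded, and that $E(GG^{\rm T}\mid U=u)$ is nonsingular and either known or free of $u$. The full conditions are in the Appendix.

The rate depends on the whole ordered list of sizes, for the following reason. Random effects can conceal a signal from a group of large clusters by fluctuating in its direction. In doing so they partly disclose that direction. Smaller clusters then have fewer directions to search. They either find the signal or narrow the search again, and the process continues down the list. Thus the within-cluster covariance, whose effect on the asymptotic variance of a smoother is well studied (Lin and Carroll 2000; Wang 2003), is used here to tell other clusters where to look.

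Sections 2 and 3 describe the procedure, and Sect. 4 states the results. Section 5 evaluates the rate for three designs.

## 2 Estimation procedure

Order the clusters so that $n_1\ge\dots\ge n_m$. The procedure has a tuning parameter $M$, and aims at a squared separation of about $1/M$. Put

$$K=\lceil M^{1/(2s)}\rceil^d,\quad \tilde n_i=\min(n_i,K),\quad \ell=\log M,\quad \Lambda=\ell^{c_1},\quad \delta^2=\Lambda/M .$$

Here and in Sect. 3, $c_1,c_2,c_3$ are sufficiently large absolute constants.

### 2.1 Stages and pseudo-responses

Call an integer $j$ admissible if $M^{2/3}/2<2^j\le\min(m,M^2K)$. Let $j_1$ maximise $2^j\tilde n_{2^j}$ over the admissible $j$, and let $j_{t+1}$ maximise it over the admissible $j>j_t$. Set

$$b_t=2^{j_t-4},\quad \nu_t=\lceil \tilde n_{2^{j_t}}/4\rceil,\quad \tau_t=b_t\delta^2,\quad \lambda_t=\tau_t^2,\quad \omega_t=\min_{u\le t}\Big\{1+\frac{K}{b_u\nu_u\lambda_u}\Big\}.$$

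Stop at the first $t=t^*$ with $\tau_t\ge1$.

Stage $t$ owns the $8b_t$ clusters with $2^{j_t-1}<i\le2^{j_t}$. The first $4b_t$ of them are divided at random into four parts of size $b_t$. The other $4b_{t^*}$ clusters of the last stage supply a pilot sample, with one observation each.

Fix a coefficient $\theta_l$ and write $\Omega(u)=E(GG^{\rm T}\mid U=u)$. Let $\hat\Omega=\Omega$ if this function is known. Otherwise let $\hat\Omega$ be the pilot mean of $GG^{\rm T}$. Define $Y_{ij}$ as the $l$th component of $\hat\Omega(U_{ij})^{-1}G_{ij}y_{ij}$, minus the pilot mean of the same quantity.

Divide $[0,1]^d$ into $K$ equal cubes $I_k$, and let $\phi(u)\in\mathbb R^K$ have components $\sqrt K\,1(u\in I_k)$. Given the pilot sample, the vector $\mu=E\{\phi(U_{ij})Y_{ij}\}$ is the same for all clusters. It is close to zero when $\theta_l$ is constant.

### 2.2 Estimation of the random-effect directions

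Consider a stage with $\tau<1$, and drop its subscript. In each cluster of part 1 take three disjoint sets of $\nu$ observations, labelled 0, 1 and 2. Let $Y'=Y1(Y^2\le1/\tau)$, and let $a_i$ be one plus the mean of $Y'^2$ over set 0.

For $h=1,2$, let $F_h$ be the $b\times K$ matrix whose $i$th row is $(ba_i)^{-1/2}$ times the mean of $\phi(U)^{\rm T}Y'$ over set $h$. Let $\Gamma$ be the symmetric part of $F_1F_2^{\rm T}$, and let $\Pi$ project on its eigenvectors with eigenvalues above $\lambda$. Define

$$T=\Pi(\Gamma+\lambda I)^{-1/2}F_1,\qquad P=I-F_2^{\rm T}(F_1F_2^{\rm T}+\lambda I)^{-1}F_1. \tag{2}$$

A matrix is set to zero if it is undefined. Roughly, $T$ reads off the coordinates of a vector along the main directions of the random effects, and $P$ removes these directions.

Removing leading eigendirections before testing a mean is an idea used by Aoshima and Yata (2018). The advantage of keeping a noisy matrix asymmetric, as in $P$, was shown in another setting by Chen et al. (2021).

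## 3 Model selection

At stage $t$, let $\bar z_3$ and $\bar z_4$ be the means of $\phi(U)Y$ over parts 3 and 4, using $\nu_t$ observations per cluster. When $t<t^*$, each cluster $i$ of part 2 gives two means $z_{i1},z_{i2}$ of $\phi(U)Y$, over disjoint sets of $\nu_t$ observations. Let $\hat S$ be the symmetric part of $b_t^{-1}\sum_i z_{i1}z_{i2}^{\rm T}$.

If $t^*=1$, put $D_1=\bar z_3^{\rm T}\bar z_4$. Otherwise proceed as follows.

1. At stage 1 compute (2). Put $D_1=\bar z_3^{\rm T}P\bar z_4$ and $A_1=T$.
2. If $1<t<t^*$ and $\omega_t=\omega_{t-1}$, let $\Pi_t$ project on the $\lceil1/\lambda_t\rceil$ eigenvectors of $A_{t-1}\hat SA_{t-1}^{\rm T}$ with the largest absolute eigenvalues (all of them, if there are fewer). Put $A_t=\Pi_tA_{t-1}$ and $B_t=A_{t-1}-A_t$.
3. If $1<t<t^*$ and $\omega_t<\omega_{t-1}$, compute $T$ at this stage. Let $\hat L$ minimise $\|(A_{t-1}-LT)\hat S(A_{t-1}-LT)^{\rm T}\|_F$ over matrices $L$ of operator norm at most $1+c_3/\ell$. Put $A_t=T$ and $B_t=A_{t-1}-\hat LT$.
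4. If $t=t^*$, put $A_t=0$ and $B_t=A_{t-1}$.

For $t\ge2$, let $D_t=(B_t\bar z_3)^{\rm T}(B_t\bar z_4)$. These are cross-product statistics of the kind used by Chen and Qin (2010).

We declare $\theta_l$ functional if $\max_tD_t>\ell^{c_2}\delta^2$, and constant otherwise. This is done for $l=1,\dots,p$.

## 4 Asymptotic properties

Let $\mathcal P(\rho)$ be the set of laws satisfying conditions (1)–(4) in the Appendix under which every $\theta_l$ is either constant or at $L^2$ distance at least $\rho$ from the constants. Fix $\alpha\in(0,1/2)$. The minimax separation $\rho_*$ is the infimum of the $\rho$ for which some rule, possibly randomised, finds the exact set of constant coefficients with probability at least $1-\alpha$ throughout $\mathcal P(\rho)$.

For $M\ge2$ and real $x$, define

$$N(x)=\sum_{x<i\le m}\tilde n_i,\qquad \eta(x)=\min\Big\{1,\ \frac1{M^2K}\sum_{M^{2/3}<i\le \min(x,m)}i^2\tilde n_i\Big\},$$

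$$\mathcal I(M)=\inf_{M^{2/3}\le x\le M}\mathcal I(M,x),\qquad \mathcal I(M,x)=\frac{N(x)}M\Big\{\frac1{\sqrt K}+\frac{x\,\eta(x)}M\Big\}. \tag{3}$$

Below, $c_0$ is an absolute constant. The positive constants $c$, $C$ and $M_0$ depend only on $s,d,p,\alpha$ and the constant $C_0$ in the conditions. None of them depends on $m$ or on the cluster sizes.

**Theorem 1** *Under conditions (1)–(4), let $M\ge M_0$, $\mathcal I(M)\ge1$ and $\rho^2=(\log M)^{c_0}/M$. Then the procedure of Sect. 3 selects the true model with probability at least $1-C/\log M$, uniformly over $\mathcal P(\rho)$.*

**Theorem 2** *Under conditions (1)–(4), let $M\ge M_0$, $\mathcal I(M)<1$ and $\rho^2=c/(M\log^3M)$. Then every rule selects a wrong model with probability greater than $\alpha$ under some law in $\mathcal P(\rho)$. This remains true if the law of the design is fixed and known.*

**Theorem 3** *Let $M_*=\sup\{M\ge2:\mathcal I(M)\ge1\}$, with $M_*=2$ if the set is empty. Under conditions (1)–(4), for all $s>0$, $d\ge1$ and all cluster sizes,*

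$$\frac{c}{M_*\log^3M_*}\le\rho_*^2\le\frac{C(\log M_*)^{c_0}}{M_*}.$$

**Remark 1** The construction behind Theorem 2 explains (3).

- Under a fourth moment bound, about $M^{2/3}$ clusters can be made wholly uninformative, however large they are.
- The clusters up to rank $x$ can conceal the signal in a random-effect space of dimension $(M/x)^2$. They then disclose a fraction $\eta(x)$ of that space.
- The remaining $N(x)$ observations can search either all $K$ directions or the disclosed ones. These two options give the two terms in braces.

The signal is detectable when concealment fails at every $x$.

**Remark 2** Theorem 1 applies in particular to Gaussian and to identically distributed random effects. Theorem 2 uses heavy tails and laws that vary with the cluster, so the rate in those smaller classes may be faster. We have not tried to make the logarithmic factors sharp, or to tune the procedure for practical use.

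## 5 Three sampling designs

Write $\gamma=d/(2s)$. If all clusters have size $n$, then (3) gives $M_*\asymp\min\{m,(mn)^{2/(2+\gamma)}\}$. This is the familiar combination of a parametric and a nonparametric rate. Unequal sizes behave differently.

**Corollary 1** *Under conditions (1)–(4), suppose a panel of $m_1$ clusters of size $n$ is combined with a survey of $m_2\ge m_1$ clusters of size one. Up to logarithmic factors, $\rho_*^{-2}$ is the largest of*

$$M_1=\min\{m_1,(m_1n)^{2/(2+\gamma)}\},\qquad M_2=m_2^{2/(2+\gamma)},$$

$$M_3=\min\big\{(m_1n)^{2/(2+\gamma)},\ m_1^{2/(2-\gamma)},\ m_1^{3/2},\ (m_1m_2)^{1/2},\ (m_1^4nm_2)^{1/(4+\gamma)}\big\},$$

*where the second entry of $M_3$ is omitted if $\gamma\ge2$.*

Here $M_1$ and $M_2$ correspond to the two samples used separately. For example, take $s=d/2$, $m_1=m_2^{1/2}$ and $n=m_2$. The squared separation is $m_2^{-1/2}$ for the panel, $m_2^{-2/3}$ for the survey, and $m_2^{-3/4}$ for both together.

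**Corollary 2** *Under conditions (1)–(4), let $n_i=\lceil(m/i)^\beta\rceil$ with fixed $\beta>1$. Up to logarithmic factors, $\rho_*^2=m^{-1/\kappa}$, where*

$$\kappa=\max\Big[1,\ \ 1+\frac\gamma\beta-\frac\gamma2,\ \ \frac23+\frac{2+3\gamma}{6\beta},\ \ \min\Big\{1+\frac{\gamma-1}{2\beta},\ \frac56+\frac\gamma{2\beta}\Big\}\Big].$$

For $s=d/4$, this exponent changes form at $\beta=5/2$, $3$ and $6$.

## Appendix

### Conditions

(1) The clusters are independent. For each $i$ there is a random element $\xi_i$ given which the $(U_{ij},G_{ij},y_{ij})$, $j\le n_i$, are i.i.d., and $U_{ij}$ has a density bounded by $C_0$.

(2) The marginal law of $(U_{ij},G_{ij})$ does not depend on $i$. The density $f$ of $U_{ij}$ is at least $1/C_0$, $\|G_{ij}\|\le C_0$, and $\Omega(u)\succeq I/C_0$. Either $\Omega(\cdot)$ is a given function, or it is an unknown constant matrix. At least one such design exists.

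(3) $E(r_{ij}\mid U_{ij},G_{ij})=0$ and $E(r_{ij}^4\mid U_{ij})\le C_0$.

(4) Each $\theta_l$ has $s$-Hölder norm, including the supremum norm, at most $C_0$.

### Notations

Throughout, $M$ is large and $\varepsilon=1/\ell$. We write $a\lesssim b$ if $a\le C\ell^{k}b$ for an absolute $k$ that does not depend on $c_1$ or $c_2$. "With high probability" (w.h.p.) means with probability $1-O(\ell^{-2})$. By Markov's inequality, a $\lesssim$ bound in expectation also holds w.h.p.

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For positive semidefinite $Q$ and $V$, put

$$[Q]_V=\|V^{1/2}QV^{1/2}\|_F=\|Q^{1/2}VQ^{1/2}\|_F .$$

This is increasing and subadditive in each argument. We say that $Q$ *dominates* $P$ if $(z^{\rm T}Pz')^2\le(z^{\rm T}Qz)(z'^{\rm T}Qz')$ for all $z,z'$.

Given the pilot sample, let

$$\mu_i=E\{\phi(U_{ij})Y_{ij}\mid\xi_i\},\qquad v_{ik}=KE\{Y_{ij}^21(U_{ij}\in I_k)\mid\xi_i\}.$$

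At each stage, $S$ is the average of $E\mu_i\mu_i^{\rm T}$ over parts 2–4, and $V=S+I/\nu$.

We use two standard facts.

*Sampling.* Let $H_i$ be independent random matrices. Their mean over a uniformly chosen subset of size $b$ estimates the population average of $EH_i$. Its mean squared Frobenius error is at most $b^{-1}$ times the average of $E\|H_i\|_F^2$.

*Matrix Bernstein inequality* (Tropp 2012). Let $H_i$ be independent centred $d_1\times d_2$ matrices with $\|H_i\|\le L$, and let $\sigma^2$ bound the norms of $\sum EH_iH_i^{\rm T}$ and $\sum EH_i^{\rm T}H_i$. Then

$$\Pr\Big(\Big\|\sum H_i\Big\|>x\Big)\le(d_1+d_2)\exp\{-x^2/(2\sigma^2+2Lx/3)\}.$$

### Proofs

**Lemma 1** *If $\mathcal I(M)\ge1$, then $t^*$ exists, $t^*\le C\ell$, and*

$$b_t\lambda_t\ge\Lambda,\qquad \nu_1\tau_1\ge\sqrt K,\qquad \nu_1\lambda_1\ge\Lambda\omega_1,\qquad \nu_t\tau_t\tau_{t-1}\ge\Lambda\omega_{t-1}\quad(t\ge2). \tag{4}$$

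*Proof* We may assume $m\le M^2K$. Indeed, if clusters have to be discarded to achieve this, those remaining still give $N(x)\ge M\sqrt K$ for $x\le M$. There are then $O(\ell)$ admissible integers, and for $x\ge M^{2/3}$,

$$N(x)\le C\ell\max_{2^j>x/2}2^j\tilde n_{2^j}. \tag{5}$$

Since $b_t\ge cM^{2/3}$, we have $b_t\lambda_t\ge c\Lambda^2\ge\Lambda$. Taking $x=M^{2/3}$ in (3) and (5) gives $\nu_1\tau_1\ge c\Lambda\sqrt K/\ell$. Together with $\nu_1\le K$, this proves the second and third inequalities. It also gives

$$\frac{\omega_t}{\tau_t}\le\frac1{\tau_1}+\frac K{(\nu_1\tau_1)(b_1\lambda_1)}\le\frac{C\ell\sqrt K}\Lambda. \tag{6}$$

Suppose $\tau_t<1$, and take $x=2^{j_t+1}\in[M^{2/3},M]$. Then $N(x)>0$, so $j_{t+1}$ exists, and $N(x)\le C\ell b_{t+1}\nu_{t+1}$.

For admissible $j\le j_t$, let $u$ be the first index with $j_u\ge j$. Then $2^j\tilde n_{2^j}\le Cb_u\nu_u$. Hence

$$\sum_{M^{2/3}<i\le x}i^2\tilde n_i\le C\ell\max_{u\le t}b_u^3\nu_u,$$

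and so $\eta(x)\le2/\omega_t$. By (6), the braces in (3) are at most $C\ell\tau_t/(\Lambda\omega_t)$. Therefore

$$1\le \mathcal I(M,x)\le C\ell^2\nu_{t+1}\tau_{t+1}\tau_t/(\Lambda^2\omega_t),$$

which proves the last inequality. □

In particular $\nu_t\ge\Lambda$ for $t<t^*$, so the disjoint sets of observations used by the procedure exist.

**Lemma 2** *W.h.p. the pilot sample is such that*

$$\mu_{ik}^2\le Cv_{ik}/K,\qquad Ev_{ik}^2\le C, \tag{7}$$

*and the following hold. If $\theta_l$ is constant, then $\|\mu\|\lesssim\delta$. If $\theta_l$ is $\rho$-separated, with $\rho$ as in Theorem 1 and $c_0$ large, then $\|\mu\|\ge c\rho$.*

*Proof* The pilot size is at least $\delta^{-2}$. Thus w.h.p. $E(Y^4\mid U)\le C$ and

$$\sup_u|E(Y\mid U=u)-g(u)|\lesssim\delta,\qquad\text{where } g=\theta_l-E\theta_l(U).$$

The Cauchy–Schwarz inequality and $\Pr(U\in I_k\mid\xi_i)\le C_0/K$ give (7). For constant $\theta_l$ we have $g=0$, so $\|\mu\|\lesssim\delta$.

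For the last claim we use a weighted form of Ingster's histogram argument (see Arias-Castro et al. 2018). Let $\bar g$ equal the $f$-weighted mean of $g$ on each cube. Group the cubes into boxes with between $k_0$ and $2k_0$ cubes per side.

On each box, $g$ is within $C(k_0)K^{-s/d}$ of a polynomial of degree less than $s$. By equivalence of norms, the oscillation of this polynomial on a cube is at most $C/k_0$ times its root mean square on the box. For a large fixed $k_0$, it follows that

$$\|g-\bar g\|_2\le\|g\|_2/2+CM^{-1/2}.$$

Finally, $\|E\{\phi(U)g(U)\}\|\ge\|\bar g\|_2/C_0$ and $\|g\|_2\ge\rho$. □

We condition on such a pilot sample until the end of the proof of Theorem 1. By (7), $E\|\mu_i\|^4\le C$ and $S_{kk}\le C/K$.

**Lemma 3** *Suppose $Q$ dominates $P$ and $[Q]_V\lesssim\tau$, where $P$ and $Q$ do not depend on the observations in parts 3 and 4. Then w.h.p.*

$$|\bar z_3^{\rm T}P\bar z_4-\mu^{\rm T}P\mu|\lesssim\delta^2+\delta(\mu^{\rm T}Q\mu)^{1/2}.$$

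*Proof* Given the partition, $\bar z_3$ and $\bar z_4$ are independent, with mean $\mu$ and covariance at most $CV/b$. Write $P=Q^{1/2}OQ^{1/2}$ with $\|O\|\le1$. The variance of the statistic is then at most

$$C[Q]_V^2/b^2+C\mu^{\rm T}Q\mu\,[Q]_V/b.$$

Since $\tau/b=\delta^2$, the result follows. □

The next lemma is the main estimate. Its assumption $\nu\lambda\ge\Lambda\omega$ keeps $\lambda$ above the spectral threshold familiar from Baik et al. (2005). It does not require consistent estimation of eigenvectors in $\mathbb R^K$, since $\omega$ may be large.

**Lemma 4** *Consider a stage with $\tau<1$, and put $\omega=1+K/(b\nu\lambda)$. Suppose $b\lambda\ge\Lambda$ and $\nu\lambda\ge\Lambda\omega$. There are random matrices $0\preceq R\preceq I$ and $\mathcal W\succeq0$ for which each of the following holds w.h.p.*

*(a) $\operatorname{rank}T\lesssim1/\lambda$, $\|T\|^2\lesssim\omega$ and $[R]_S\lesssim\tau$. Moreover, for an absolute constant $C'$,*

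$$(1-C'\varepsilon)I-C'R-C'\mathcal W/\varepsilon\ \preceq\ T^{\rm T}T\ \preceq\ (1+C'\varepsilon)I+C'\mathcal W/\varepsilon. \tag{8}$$

*(b) Let $S'\succeq0$ have diagonal entries at most $C/K$, and let $z$ be a random vector. Suppose both are independent of part 1, given its labels. Then*

$$S'^{1/2}\mathcal WS'^{1/2}\preceq\varepsilon^2S'+\Delta\ \text{ with }\ \|\Delta\|_F\lesssim\tau,\qquad E_z(z^{\rm T}\mathcal Wz)^2\le\varepsilon^4E_z\|z\|^4,$$

*where $E_z$ integrates over $z$ only.*

*(c) If $\nu\tau\ge\sqrt K$, then $P$ in (2) is dominated by a matrix $Q$ with $[Q]_V\lesssim\tau$ and $\mu^{\rm T}Q\mu\le C\|\mu\|^2$. Also $|\mu^{\rm T}(P-R)\mu|\le C\varepsilon\|\mu\|^2$.*

*Proof* Let primes on $\mu_i$ and $v_{ik}$ refer to $Y'$. Let $\mathcal F$ be generated by the labels, the $\xi_i$ and the $a_i$ of part 1. Put

$$F_0=E(F_1\mid\mathcal F),\quad W_h=F_h-F_0,\quad \Gamma_0=F_0F_0^{\rm T},\quad H_0=(\Gamma_0+\lambda I)^{-1},$$

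$$R=I-F_0^{\rm T}H_0F_0=\lambda(F_0^{\rm T}F_0+\lambda I)^{-1},\qquad \mathcal W=(W_1^{\rm T}W_1+W_2^{\rm T}W_2)/\lambda .$$

We shall repeatedly use $K/(b\nu^2)\le\lambda^2/\Lambda$ and $\nu\tau\ge\Lambda$.

*Step 1: the normalised variances.* Let $w_{ik}=v'_{ik}/a_i$. W.h.p., for all $i$ and $k$,

$$w_{ik}\le C/\tau,\qquad \sum_kw_{ik}\le2K,\qquad \sum_i(w_{ik}+w_{ik}^2)\le Cb. \tag{9}$$

The first bound follows from the truncation. By Chernoff's inequality for the mean of $Y'^2$, the second fails for a given $i$ with probability at most $e^{-\nu\tau/4}$. For the third, the $v_{ik}'^2$ are independent over $i$ given the labels, have bounded means, and are at most $C/\lambda$. It therefore fails for a given $k$ with probability at most $e^{-cb\lambda}$.

We work on the event (9), which belongs to $\mathcal F$. By the first part of (7), applied to $Y'$, the rows $f_i^{\rm T}$ of $F_0$ have squared norm at most $C/b$. Its columns have squared norm at most $C/K$.

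*Step 2: the bound on $[R]_S$.* Let $\bar S$ be the average of $E\mu_i'\mu_i'^{\rm T}$ over all four parts. Since $E\|\mu_i-\mu_i'\|^2\le CE\{Y^21(Y^2>1/\tau)\}\le C\tau$, we have $[R]_S\le C[R]_{\bar S}+C\tau$.

The part 1 average of $\mu_i'\mu_i'^{\rm T}$ is $S_1=\sum_ia_if_if_i^{\rm T}$. By the sampling fact, $\|S_1-\bar S\|_F\lesssim b^{-1/2}\le\tau$. Using $2a_ia_j\le a_i^2+a_j^2$, $RF_0^{\rm T}F_0R\preceq\lambda I$ and $Ea_i^2\le C$, we get

$$[R]_{S_1}^2=\sum_{i,j}a_ia_j(f_i^{\rm T}Rf_j)^2\le\sum_ia_i^2\,f_i^{\rm T}RF_0^{\rm T}F_0Rf_i\le\frac{C\lambda}b\sum_ia_i^2\lesssim\lambda .$$

Thus $[R]_S\lesssim\tau$.

*Step 3: operator norms.* Given $\mathcal F$, each $W_h$ is a sum of $b\nu$ independent centred matrices, one for each observation. Let $B$ be a fixed matrix with rows $B_1,\dots,B_K$ and polynomially many columns. The matrix Bernstein inequality and (9) give

$$\|W_hB\|^2\lesssim\frac{\|B\|^2}\nu+\max_i\frac{\sum_kw_{ik}\|B_k\|^2}{b\nu}+\frac{K\max_k\|B_k\|^2}{\tau b\nu^2}. \tag{10}$$

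The exceptional probability can be made smaller than any fixed power of $1/M$. We apply (10) three times.

- With $B=I$, we get $\|W_h\|^2\lesssim\lambda\omega$.
- With $B=F_0^{\rm T}H_0^{1/2}$, we have $\|B\|\le1$ and $\|B_k\|^2\le C/(K\lambda)$. Hence $\|W_hF_0^{\rm T}H_0^{1/2}\|^2\lesssim\lambda/\Lambda$.
- With $B$ equal to the unit vector $e_k$, we get $\max_k\|W_2e_k\|^2\lesssim\lambda$.

Next apply the Bernstein inequality to the vectorisation of $W_2\operatorname{diag}(w_{i1},\dots,w_{iK})^{1/2}$. Its total variance is at most $CK/\nu$, and its summands have squared norm at most $CK/(\lambda b\nu^2)$. Hence $\sum_kw_{ik}\|W_2e_k\|^2\lesssim K/\nu$ for all $i$.

Now condition on $W_2$ and use (10) with $B=W_2^{\rm T}$:

$$\|W_1W_2^{\rm T}\|^2\lesssim\lambda\omega/\nu+K/(b\nu^2)\lesssim\lambda^2/\Lambda .$$

For $c_1$ large, we conclude that

$$\|W_1W_2^{\rm T}\|\le\varepsilon\lambda,\qquad \|H_0^{1/2}F_0W_h^{\rm T}\|\le\varepsilon\sqrt\lambda,\qquad \|H_0^{1/2}(F_1F_2^{\rm T}-\Gamma_0)H_0^{1/2}\|\le3\varepsilon. \tag{11}$$

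*Step 4: proof of (a).* By (11), $\Gamma+\lambda I$ lies between $(1\pm3\varepsilon)H_0^{-1}$. On the range of $\Pi$, the quadratic form of $\Gamma_0$ is therefore at least $\lambda/2$. Since $\operatorname{tr}\Gamma_0\le C$, the rank of $T$ is at most $C/\lambda$. Also $\|T\|^2\le C(1+\|W_1\|^2/\lambda)\lesssim\omega$.

For $z\in\mathbb R^K$, put $\hat z=H_0F_0z$. Then

$$z=Rz+F_0^{\rm T}\hat z,\quad F_0Rz=\lambda\hat z,\quad z^{\rm T}Rz'=(Rz)^{\rm T}Rz'+\lambda\hat z^{\rm T}\hat z',\quad \|H_0^{-1/2}\hat z\|\le\|z\|. \tag{12}$$

We have $F_0z=(\Gamma+\lambda I)\hat z-(\Gamma-\Gamma_0)\hat z$ and $\|(I-\Pi)H_0^{-1/2}\|\le2\sqrt\lambda$. Hence

$$\|(I-\Pi)F_0z\|\le2\lambda\|\hat z\|+6\varepsilon\sqrt\lambda\,\|z\| .$$

By (12), this implies $F_0^{\rm T}(I-\Pi)(\Gamma+\lambda I)^{-1}F_0\preceq C'(R+\varepsilon^2I)$.

On the other hand, $F_0^{\rm T}(\Gamma+\lambda I)^{-1}F_0$ lies between $(1\pm4\varepsilon)(I-R)$. So $T_0=\Pi(\Gamma+\lambda I)^{-1/2}F_0$ satisfies (8) without the terms in $\mathcal W$. As $(T-T_0)^{\rm T}(T-T_0)\preceq\mathcal W$, Young's inequality gives (8).

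*Step 5: proof of (b).* By (9), $\bar{\mathcal W}=E(\mathcal W\mid\mathcal F)\preceq CI/\Lambda$. For independent centred vectors $\zeta_j$,

$$E\Big\|\sum\zeta_j\Big\|^4\le3\Big(\sum E\|\zeta_j\|^2\Big)^2+\sum E\|\zeta_j\|^4 .$$

Let $B\succeq0$ be fixed given $\mathcal F$, and apply this inequality to each of the independent rows of $W_hB^{1/2}$. Jensen's inequality and (9) give $\sum_i(\sum_kB_{kk}w_{ik})^2\le Cb(\operatorname{tr}B)^2$. Using also $Y'^4\le Y'^2/\tau$, we obtain

$$E\big\{\|B^{1/2}(\mathcal W-\bar{\mathcal W})B^{1/2}\|_F^2\mid\mathcal F\big\}\le\frac{C(\operatorname{tr}B)^2}{b\nu^2\lambda^2}+\frac{CK\sum_kB_{kk}^2}{\tau b\nu^3\lambda^2}. \tag{13}$$

For $B=S'$ the right side is at most $C/b\le\lambda$. For $B=zz^{\rm T}$ it is at most $C\|z\|^4/\Lambda^2$. Markov's inequality gives (b). The same argument gives $\mu^{\rm T}R\mathcal WR\mu\le\varepsilon^2\|\mu\|^2$ w.h.p.

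*Step 6: proof of (c).* Let $H=(F_1F_2^{\rm T}+\lambda I)^{-1}$. Then $F_1P=\lambda HF_1$ and $PF_2^{\rm T}=\lambda F_2^{\rm T}H$. By (11), $\|H_0^{-1/2}HH_0^{-1/2}\|\le2$.

Write $z=u+F_1^{\rm T}\hat z$ and $z'=u'+F_2^{\rm T}\hat z'$, where $u=Rz-W_1^{\rm T}\hat z$ and $u'=Rz'-W_2^{\rm T}\hat z'$. Expansion gives the exact identity

$$z^{\rm T}Pz'=u^{\rm T}u'+\lambda\hat z^{\rm T}\hat z'-(F_2u-\lambda\hat z)^{\rm T}H(F_1u'-\lambda\hat z').$$

By (12),

$$F_2u-\lambda\hat z=W_2Rz-F_2W_1^{\rm T}\hat z,\qquad F_1u'-\lambda\hat z'=W_1Rz'-F_1W_2^{\rm T}\hat z' .$$

Put $q^2=z^{\rm T}Rz$ and $w^2=z^{\rm T}R\mathcal WRz$, and define $q',w'$ from $z'$ in the same way. Then (11) and (12) give

$$|z^{\rm T}(P-R)z'|\le wq'+qw'+\varepsilon qq'+2(w+2\varepsilon q)(w'+2\varepsilon q').$$

Thus $Q=C(R+R\mathcal WR)$ dominates $P$. Both claims about $\mu$ follow from the last sentence of Step 5.

It remains to bound $[Q]_V$. We have $[R]_V\le[R]_S+\sqrt K/\nu\lesssim\tau$. The matrix $B=RVR$ therefore satisfies $\|B\|_F\lesssim\tau$ and $\operatorname{tr}B\le C+K/\nu$. By (13),

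$$[R\mathcal WR]_V=[\mathcal W]_B\lesssim\tau+\frac{1+K/\nu}{\sqrt b\,\nu\lambda}\lesssim\tau,$$

because $K\le\nu^2\lambda$ and $b^{-1/2}\le\tau$. □

**Proof of Theorem 1** Fix $l$. If $t^*=1$, then $[I]_V\le C+\sqrt K/\nu_1\le C\tau_1$, and Lemmas 2 and 3 give the result. Suppose $t^*>1$.

By (4), Lemma 4 applies at stage 1 and at each stage that uses step 3 of the procedure. We invoke only $O(\ell)$ high-probability events, so they all hold with probability $1-O(1/\ell)$.

For $t<t^*$, the matrix $A_t$ is a contraction times the most recently computed $T$. The constants in the following bounds therefore do not accumulate over the stages:

$$\operatorname{rank}A_t\lesssim1/\lambda_t,\qquad \|A_t\|^2\lesssim\omega_t,\qquad \|A_t\mu\|\le2\|\mu\|.$$

The last bound uses (8) and Lemma 4(b). We claim that

$$\|B_tVB_t^{\rm T}\|_F\lesssim\tau_t\qquad(t\ge2). \tag{14}$$

Let $J=A_{t-1}$ in steps 2 and 4. In step 3, let $J$ consist of $A_{t-1}$ stacked on $T$. In every case $\operatorname{rank}J\lesssim1/\lambda_{t-1}$ and $\|J\|^2\lesssim\omega_{t-1}$. So (4) gives

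$$\|JJ^{\rm T}\|_F/\nu_t\lesssim\tau_t,\qquad \operatorname{tr}(JJ^{\rm T})/\nu_t\lesssim\tau_t/\tau_{t-1}. \tag{15}$$

Each $B_t$ is a matrix of bounded norm times $J$. By (15), it suffices to prove (14) with $S$ in place of $V$.

By (8) and Lemma 4(b), the average of $E(\|J\mu_i\|^4\mid J)$ over parts 2–4 is bounded. In particular $\operatorname{tr}(JSJ^{\rm T})\le C$. This proves (14) in step 4, where $\tau_t\ge1$.

For $t<t^*$, note that

$$E(\|Jz_{ih}\|^2\mid\xi_i,J)\le\|J\mu_i\|^2+\sum_k(J^{\rm T}J)_{kk}v_{ik}/\nu_t .$$

Given part 1, part 2 is a uniformly chosen subset of parts 2–4. The sampling fact, (7) and (15) therefore give

$$\|J(\hat S-S)J^{\rm T}\|_F\lesssim b_t^{-1/2}(1+\tau_t/\tau_{t-1})\lesssim\tau_t. \tag{16}$$

Consider step 2. The best approximation of rank $\lceil1/\lambda_t\rceil$ to $JSJ^{\rm T}$ has Frobenius error at most $\tau_t\operatorname{tr}(JSJ^{\rm T})$. The projection $\Pi_t$ gives the best such approximation to $J\hat SJ^{\rm T}$. Two applications of (16) prove (14).

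Consider step 3. Apply the upper bound in (8) to the earlier $T$ from which $A_{t-1}$ was formed, and the lower bound to the current $T$. With Lemma 4(a) and (b), we find

$$S^{1/2}A_{t-1}^{\rm T}A_{t-1}S^{1/2}\preceq(1+c_3\varepsilon)^2S^{1/2}T^{\rm T}TS^{1/2}+\Delta,\qquad \Delta\succeq0,\quad\|\Delta\|_F\lesssim\tau_t .$$

An inequality $A^{\rm T}A\preceq B^{\rm T}B$ implies $A=OB$ for a contraction $O$ (Douglas 1966). Hence

$$A_{t-1}S^{1/2}=LTS^{1/2}+L'\Delta^{1/2},\qquad \|L\|\le1+c_3\varepsilon,\quad \|L'\|\le1.$$

This $L$ is feasible, and $\|(A_{t-1}-LT)S(A_{t-1}-LT)^{\rm T}\|_F\lesssim\tau_t$. By (16), the same bound holds for $\hat L$. This completes the proof of (14).

Lemma 3 now gives

$$\big|D_t-\|B_t\mu\|^2\big|\lesssim\delta^2+\delta\|B_t\mu\|\quad(t\ge2),\qquad |D_1-\mu^{\rm T}P\mu|\lesssim\delta^2+\delta\|\mu\|. \tag{17}$$

If $\theta_l$ is constant, then $\|B_t\mu\|\le C\|\mu\|\lesssim\delta$ and $|\mu^{\rm T}P\mu|\le C\|\mu\|^2$. So every $D_t$ is below the threshold when $c_2$ is large.

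Suppose instead that $\theta_l$ is $\rho$-separated, but no $D_t$ exceeds the threshold. Take $c_0$ large compared with $c_1+c_2$. Lemma 2, Lemma 4(c) and (17) give $\mu^{\rm T}R\mu\le C\varepsilon\|\mu\|^2$. By (8), $\|A_1\mu\|\ge\|\mu\|/2$.

For $t\ge2$, (17) gives $\|B_t\mu\|^2\lesssim\ell^{c_2}\delta^2$. By construction,

$$\|A_{t-1}\mu\|\le(1+c_3\varepsilon)\|A_t\mu\|+\|B_t\mu\| .$$

Since $A_{t^*}=0$ and $t^*\le C\ell$, it follows that $\|\mu\|^2\lesssim\ell^{c_2}\delta^2$. This contradicts $\|\mu\|\ge c\rho$. A union bound over $l$ finishes the proof. □

**Proof of Theorem 2** We use the second moment method (Ingster and Suslina 2003). The device of letting a rare event carry the mean goes back to Bahadur and Savage (1956). All limits are as $M\to\infty$, uniformly in the sizes and the design.

Choose $x$ with $\mathcal I(M,x)<1$. Put $N=N(x)$, $q=\lceil M^2/x^2\rceil$ and $\rho_0^2=1/(M\ell^3)$. Then

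$$N\le M\sqrt K,\qquad N\eta(x)\le M\sqrt q. \tag{18}$$

*Step 1: the priors.* Take a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $\int\psi=0$. Let $\psi_k$ be its copy on $I_k$, with the same height. Draw $u_1,\dots,u_K$ independently from the standard normal law on $\mathbb R^q$, and put

$$g_h=\sum_k(u_k^{\rm T}h)\psi_k,\qquad h\in\mathbb R^q .$$

Under the null prior, $\vartheta=0$. Under the alternative prior, $\vartheta=\rho_0\sigma/\sqrt q$, with $\sigma$ uniform on $\{-1,1\}^q$. Set $\theta_1=g_\vartheta$, and set the other coefficients to zero.

The responses are $y_{ij}=G_{ij1}\mathcal G_i(U_{ij})$. Given $(u_1,\dots,u_K,\vartheta)$, the random curves $\mathcal G_i$ are independent of each other and of the design. They are of three types. Below, $\iota_i$ is Bernoulli with mean $\pi_i$, and the $\zeta_{ik}$ are standard normal.

- Type I, $i\le2M^{2/3}$. Here $\mathcal G_i=\iota_ig_\vartheta/\pi_i$, with $\pi_i=(\rho_0^2\ell)^{2/3}$.
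- Type II, $2M^{2/3}<i\le x$. Here $\pi_i=(i/x)^2$, $s_i^2=\pi_i^{3/2}/(q\ell)$, $h_i$ is normal with mean $\vartheta$ and covariance $s_i^2I$, and
$$\mathcal G_i=\iota_i\sum_k\big(\pi_i^{-1}u_k^{\rm T}h_i+\pi_i^{-1/4}\zeta_{ik}\big)\psi_k .$$
- Type III, all other $i$. Here $\mathcal G_i=\sum_k\chi_{ik}\psi_k$. The $\chi_{ik}$ are independent signs with means $\operatorname{clip}(u_k^{\rm T}\vartheta)$, where clip is the projection on $[-1,1]$.

With prior probability tending to one,

$$\max_k\|u_k\|^2\le Cq\ell,\qquad \max_k(u_k^{\rm T}\vartheta)^2\le C\rho_0^2\ell,$$

and, under the alternative, $\|g_\vartheta\|_2^2\ge c\rho_0^2$.

On this event every $\mathcal G_i$ has mean $g_\vartheta$. Its pointwise fourth moment is at most $C\|\psi\|_\infty^4$; for type II this uses $\pi_i\ge M^{-2/3}$. The Hölder norm of $g_\vartheta$ is at most $CK^{s/d}\rho_0\sqrt\ell=o(1)$, and $\int g_\vartheta=0$. After multiplying $\psi$ by a small constant, these laws belong to $\mathcal P(\rho)$.

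It therefore suffices to show that the total variation distance between the two mixtures tends to zero. All type I curves vanish with probability $1-o(1)$, so we may ignore them.

*Step 2: additional information.* We reveal the $\iota_i$, the $h_i$ for which $\iota_i=1$, and the coefficient of $\psi_k$ in $\mathcal G_i$ for every cube visited by cluster $i$. This can only increase the distance.

Let $\mathcal H$ consist of the design, the $\iota_i$ and the revealed $h_i$. Put $H=\sum_{\rm II}\iota_i/s_i^2$. Then

$$EH=q\ell\sum_{\rm II}x/i\le C\ell^2M\sqrt q,\qquad\text{so}\qquad \rho_0^2H=o_P(\sqrt q).$$

Given the design and the $\iota_i$, the likelihood ratio of the revealed $h_i$ has second moment

$$\cosh^q(\rho_0^2H/q)\le\exp\{\rho_0^4H^2/(2q)\}=1+o_P(1).$$

Thus the distance between the two laws of $\mathcal H$ tends to zero. It remains to compare the conditional laws given $\mathcal H$, with $\mathcal H$ drawn from its null law.

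Under the alternative, the components of $\sigma$ remain independent given $\mathcal H$. Their mean vector is

$$\bar\sigma=\tanh\Big(\rho_0q^{-1/2}\sum_{\rm II}\iota_ih_i/s_i^2\Big),$$

taken componentwise. Under the null law, the conditional mean of $\|\bar\sigma\|^2$ given the $\iota_i$ is at most $\rho_0^2H$. Hence

$$\|\bar\sigma\|^2=o_P(\sqrt q). \tag{19}$$

*Step 3: the conditional second moment.* Let $e_{ik}$ indicate that cluster $i$ visits $I_k$, and put $L_k=\sum_{\rm III}e_{ik}$. We have $Ee_{ik}\le C\tilde n_i/K$ and $\sum_kL_k\le N$. By (18),

$$E\sum_kL_k(L_k-1)\le CN^2/K\le CM^2 .$$

Consequently $\rho_0^4\sum_kL_k(L_k-1)=o_P(1)$ and $\max_kL_k=O_P(M)$.

Given $\mathcal H$, the type II data have the same law under both priors. They are Gaussian linear observations of the $u_k$, with information matrices

$$J_k=\sum_{\rm II}\iota_ie_{ik}\pi_i^{-3/2}h_ih_i^{\rm T}.$$

Take two independent posterior draws $u_k,u_k'$, and average over the type II data. The resulting pair is jointly Gaussian, with standard marginals and cross-covariance $O_k=I-(I+J_k)^{-1}$. These pairs are independent over $k$.

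The conditional second moment of the likelihood ratio is

$$E\prod_k\big\{1+\operatorname{clip}(u_k^{\rm T}\vartheta)\operatorname{clip}(u_k'^{\rm T}\vartheta')\big\}^{L_k},$$

where $\vartheta,\vartheta'$ are independent posterior draws given $\mathcal H$. For fixed $\vartheta,\vartheta'$, the two arguments of clip are centred normal, with variance $\rho_0^2$ and covariance $\vartheta^{\rm T}O_k\vartheta'$.

For $|w|\le1$, Taylor's formula gives

$$(1+w)^L\le1+Lw+\tfrac12L(L-1)w^2e^{L|w|}.$$

With probability tending to one, $\rho_0^2\max_kL_k\le1/4$. The expectation of the $k$th factor is then at most

$$\exp\big\{L_k\vartheta^{\rm T}O_k\vartheta'+C\rho_0^4L_k(L_k-1)+CL_ke^{-1/(4\rho_0^2)}\big\},$$

where the last term accounts for the clipping. Writing $O=\sum_kL_kO_k$, we see that the second moment is at most $\{1+o_P(1)\}E\exp(\vartheta^{\rm T}O\vartheta')$.

Put $a=\rho_0^2\|O\|/q$. Hoeffding's lemma, applied first to $\sigma'$ and then to $\sigma$, gives

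$$E\exp(\vartheta^{\rm T}O\vartheta')\le\exp(a\|\bar\sigma\|^2+a^2q).$$

By (19), this tends to one provided that

$$\|O\|=O_P(M\sqrt q). \tag{20}$$

*Step 4: proof of (20).* If $\eta(x)=1$, use $O\preceq NI$ and (18). Suppose $\eta(x)<1$. Since $O_k\preceq J_k$,

$$O\preceq\frac1{q\ell}\sum_{\rm II}\iota_iw_iz_iz_i^{\rm T},\qquad w_i=\sum_kL_ke_{ik}.$$

Here the $z_i=h_i/s_i$ are standard normal under the null. Chevet's inequality for Gaussian matrices gives, conditionally on the weights,

$$E\Big\|\sum\iota_iw_iz_iz_i^{\rm T}\Big\|^{1/2}\le\Big(\sum\iota_iw_i\Big)^{1/2}+\big(q\max w_i\big)^{1/2}.$$

For the first term,

$$E\sum\iota_iw_i\le \frac{CN}{K}\sum_{\rm II}\pi_i\tilde n_i\le CqN\eta(x).$$

For the second term, if $n_i>K$ then $w_i\le N=\tilde n_iN/K$. If $n_i\le K$, then $w_i$ is at most the sum, over the observations of cluster $i$, of the $L_k$ of their cubes. Given the $L_k$ and $\xi_i$, these terms are independent, with total mean at most $C\tilde n_iN/K$. Bernstein's inequality gives

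$$w_i\le C\tilde n_iN/K+C\ell\max_kL_k$$

for all type II clusters, with probability tending to one.

Finally, a type II cluster is preceded by at least $M^{2/3}/2$ clusters of rank above $M^{2/3}$, each at least as large. Hence $\tilde n_i/K\le2\eta(x)$. Altogether $\|O\|=O_P\{N\eta(x)+M\}$, and (18) gives (20).

The sum of the two error probabilities of any rule is thus at least $1-o(1)$, which exceeds $2\alpha$. □

**Proof of Theorem 3** For the lower bound, apply Theorem 2 with $M=\max(2M_*,M_0)$. For the upper bound, if $M_*>2M_0$, apply Theorem 1 with some $M\in(M_*/2,M_*]$ for which $\mathcal I(M)\ge1$. Otherwise use $\rho_*\le C_0$. □

**Proof of Corollary 1** We show that $M_*\asymp\max(M_1,M_2,M_3)$. Write $\tilde n=\min(n,K)$.

For $M=cM_1$ or $M=cM_2$, the first term in (3) is at least one for all $x$. For $M=cM_3$, we have $m_1\ge8M^{2/3}$, $m_1\tilde n\ge2M\sqrt K$ and $m_2\ge2M$. The first term then suffices for $x\le m_1/2$. For larger $x$, the second term is at least a constant times

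$$\frac{m_1m_2}{M^2}\min\Big(1,\frac{m_1^3\tilde n}{M^2K}\Big), \tag{21}$$

which is large when $c$ is small.

Conversely, let $M\ge C\max(M_1,M_2,M_3)$, so that $m_2\le M\sqrt K/4$. If $m_1\le M^{2/3}$ or $m_1\tilde n\le M\sqrt K/4$, then $\mathcal I(M,M^{2/3})<1$. Otherwise the first three entries of $M_3$ are at least a fixed multiple of $M$. For $C$ large, this forces $m_1\le M$, and makes (21) less than $1/2$. Hence $\mathcal I(M,m_1)<1$. □

**Proof of Corollary 2** If $M\ge m$, then $\mathcal I(M)=0$. Let $M\le m/4$ be large, and put $x_1=\max(mK^{-1/\beta},M^{2/3})$. Constants may now depend on $\beta$.

Summation gives $N(x)\asymp m^\beta\max(x,x_1)^{1-\beta}$. Thus

$$\mathcal I_0:=\mathcal I(M,M^{2/3})\asymp\frac{\min\{mK^{1-1/\beta},\ m^\beta M^{2(1-\beta)/3}\}}{M\sqrt K},$$

and $\mathcal I(M,x)\ge c\,\mathcal I_0$ for $x\le2x_1$. For $2x_1\le x\le M$,

$$\eta(x)\asymp\min\{1,\ m^\beta\max(x^{3-\beta},x_1^{3-\beta})/(M^2K)\},$$

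except that the upper bound has an extra logarithm when $\beta=3$.

On this range the second term of (3) is therefore comparable to a minimum of two powers of $x$, which is smallest at an endpoint. At $2x_1$ it is at least $c\,\mathcal I_0^2$, because $x_1\ge cN(x_1)/K$ and $x_1^3\ge M^2$. At $M$ it is of order $\min\{(m/M)^\beta,\mathcal I_1\}$, where

$$\mathcal I_1=m^{2\beta}\max(M^{1-2\beta},M^{-5\beta/3})/K .$$

For $M=cm^{1/\kappa}$ with $c$ small, the quantities $m/M$, $\mathcal I_0$ and $\mathcal I_1$ are all large. So $\mathcal I(M)\ge1$.

For $M=m^{1/\kappa}\log m$, either $M\ge m$, or $\mathcal I_0\to0$, or $\mathcal I_1\log m\to0$. In the last case $x_1=o(M)$, and the first term of $\mathcal I(M,M)$ is $O\{(\mathcal I_1/M)^{1/2}\}$. In every case $\mathcal I(M)<1$ for large $m$. Theorems 1 and 2 finish the proof. □
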